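\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\ve}{\varepsilon}
\allowdisplaybreaks

\title{A Product Law for OOD Generalization\\ in Meta-Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information-theoretic bounds for meta-reinforcement learning have the form $\sqrt{I/n+D}$, where $I$ is the information retained about $n$ training tasks and $D$ is the environment shift. The number $m$ of adaptation episodes does not appear. We show that a black-box modification of any learned adaptation rule multiplies this bound, stated for regret, by the per-episode regret of learning from scratch. For $A$-armed bandit tasks the result is $\sqrt{A(I+nD)/(nm)}$. For general classes of Markov decision processes with regret $m^{-1/2}$, we lose the square root of a logarithm and prove that this loss can be necessary. For slower polynomial rates there is no such loss. Finally, we show that the minimax out-of-distribution (OOD) suboptimality against $2^d$ adaptation rules on bandit tasks is $\Theta\big(\sqrt{(A/m)(d/n+D)}\big)$, whereas a meta-learner that returns one of these rules gains nothing from $m$ in the worst case.
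\end{abstract}

\section{Introduction}

An agent in meta-reinforcement learning (meta-RL) has two sources of experience. It is trained on $n$ tasks from one environment, and it then spends $m$ episodes on a new task, which may come from a different environment \citep{duan,finn}. Each source gives a guarantee. For the first, \citet{liu} states an OOD generalization bound of order $\sqrt{I/n+D}$, where $I$ is a mutual information and $D$ is the divergence between the environments. For the second, an agent that ignores its training has per-episode regret $u$, the minimax rate of the task class. For example, $u\asymp\sqrt{A/m}$ for bandits with $A$ arms.

The supervised bound stated by \citet{liu} has $nm$ in its denominator, but the meta-RL bounds have only $n$, and the mismatch term is a bias that no sample size reduces. This suggests a question: \emph{can the adaptation episodes divide the information term and the mismatch term?} Choosing the better of the two guarantees above gives their minimum. We show that one can obtain their product.

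A sharper analysis of the learned rule cannot achieve this. A rule that commits to a wrong policy on a small fraction of tasks loses in every episode of those tasks, however large $m$ is. We therefore modify the rule at test time. The difficulty is that the modification may cost only a small fraction of $u$. This is less than the overhead of standard methods for combining learning algorithms \citep{corral}, and it can be less than the noise in the average return of all $m$ episodes. Our contributions are as follows.

\begin{itemize}
\item In Section~\ref{sec:upper}, we introduce a stop-loss with a uniformly random threshold. For every meta-learner, the test regret of the modified rule exceeds the training regret of the original rule by $O(u\sqrt{\ve})$, where $\ve$ bounds $I/n+D$. An extra factor $\sqrt{\log(e/\ve)}$ appears when $u$ decays as $m^{-1/2}$.
\item In Section~\ref{sec:bandit}, we remove this factor for bandits. The proof constructs minimax algorithms whose normalized regrets are summable over geometrically growing horizons on every instance.
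\item In Section~\ref{sec:lower}, we prove a product lower bound for every task class. We also exhibit a one-parameter class for which the logarithmic factor is necessary.
\item In Section~\ref{sec:sub}, we turn to suboptimality. For bandits we determine its minimax order jointly in $A$, $m$, $n$, the size of the comparator class, and the shift. Each of the terms $\sqrt{d/n}$ and $\sqrt D$ in the usual guarantee improves by the factor $\sqrt{A/m}$.
\end{itemize}

\section{Problem Formulation}

We first fix notation, and then describe the learning problem and the task classes.

\subsection{Preliminaries}

We write $D(P\|Q)$ for the Kullback--Leibler (KL) divergence, $I(X;Y)$ for mutual information, and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. Recall that $h$ is a metric and that
\[
h^2(P,Q)\le D(P\|Q)\le\chi^2(P\|Q):=\int \frac{(dP-dQ)^2}{dQ}.
\]
Our upper bounds use $h^2$ and our lower bounds use $D$, so both hold for either divergence. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. All rules and learners are assumed measurable.

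\subsection{Meta-Reinforcement Learning with Adaptation Episodes}

A task is an episodic Markov decision process (MDP) $M$ from a fixed class. An episode reveals a trajectory and its return $G\in[0,1]$. For discounted rewards in $[0,1]$, one takes $G=(1-\gamma)\sum_t\gamma^tr_t$. Let $V(M)$ be the optimal expected return.

An \emph{adaptation rule} $f$ plays $m$ episodes. It chooses each policy from the earlier trajectories and its own randomness. Its objective and its regret are
\[
J(f,M)=\E\Big[\frac1m\sum_{t=1}^mG_t\Big],\qquad R(f,M)=V(M)-J(f,M).
\]
This is the formulation of \citet{liu} when the task-specific policy is that of a uniformly chosen episode. An \emph{environment} is a distribution over tasks. We write $J_\cT(f)$ and $R_\cT(f)$ for averages over $M\sim\cT$, and we set $R^*_\cT=\inf_fR_\cT(f)$. A rule attaining this infimum is \emph{Bayes-optimal} for $\cT$.

A meta-learner receives independent tasks $M_1,\dots,M_n$ from the training environment $\cT$. It outputs a meta-parameter $\theta$, which specifies a rule $f_\theta$. Averages over the training tasks are denoted by $J_{M_{1:n}}$ and $R_{M_{1:n}}$. If the rule $\sS f_\theta$ is deployed in the testing environment $\cU$, the OOD generalization error is
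\[
\mathrm{gen}(\sS):=\E\big[R_\cU(\sS f_\theta)-R_{M_{1:n}}(f_\theta)\big].
\]
When $\cT=\cU$, this equals the expected training return minus the expected test return. In general the two quantities differ by $\E_\cT V-\E_\cU V$. No algorithm affects this offset, and it cancels from the suboptimality studied in Section~\ref{sec:sub}.

\subsection{Task Classes}

We place no condition on the environments or on the learned rule. We assume only that the class can be learned from scratch. Let $K=\lceil\log_4m\rceil$.

\begin{assumption}\label{ass}
There are $\kappa\ge1$, $\alpha\in(0,1/2]$ and rules $e_0,\dots,e_K$, called explorers, such that $e_j$ plays $4^j$ episodes and its per-episode regret satisfies $r_j(M)\le u_j:=\kappa4^{-\alpha j}$ on every task $M$. We put $u:=\kappa m^{-\alpha}$.
\end{assumption}

For MDPs with $S$ states, $A$ actions, $H$ steps and nonnegative rewards of total at most $H$, \citet[Theorem~1]{zhang} obtain cumulative regret $O(\sqrt{SAH^3k\log^5(SAHk/\delta)})$ over any number $k$ of episodes, with probability $1-\delta$. After rescaling, Assumption~\ref{ass} holds with $\alpha=1/2$ and $\kappa=\widetilde O(\sqrt{SAH})$.

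An \emph{$A$-armed bandit task}, $A\ge2$, has one step, $A$ actions and random rewards in $[0,1]$. It may have an observed initial state, its \emph{label}, which is the same in all of its episodes. Labels are used only in the lower bound on the number of training tasks.

\section{Out-of-Distribution Generalization with Adaptation Episodes}\label{sec:gen}

This section proves the product law and determines when it carries a logarithm.

\subsection{Generalization Bounds via a Randomized Stop-Loss}\label{sec:upper}

Given a rule $f$ and a number $b\ge u$, define the rule $\sS_bf$ as follows. Draw $y$ uniformly from $[0,b]$ and set $x=\max\{y,u\}$. If $x\ge1$, run $f$. Otherwise let $j_0=\min\{j:u_j\le x\}$, and carry out phases $j=j_0,j_0+1,\dots$, each with two steps.
\begin{enumerate}
\item Run a fresh copy of $e_j$, and let $\hat v_j$ be its average return.
\item Resume $f$, showing it only its own episodes. If $f$ has played $t\ge0$ episodes so far, with returns $G_1,\dots,G_t$, let it play another as long as
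\begin{equation}\label{eq:test}
t\hat v_j-\sum_{i=1}^tG_i\le2mx.
\end{equation}
When \eqref{eq:test} fails, move to phase $j+1$.
\end{enumerate}
The procedure stops as soon as $m$ episodes have been played in total. Since $u_0\ge1>x\ge u_K$ and $4^K\ge m$, only phases $1\le j\le K$ occur. The cost of exploration is measured by
\[
\Lambda_b:=\max\Big\{1,\ \sup_M\frac1{mu^2}\sum_{j\le K:\,u_j\le b}4^ju_jr_j(M)\Big\}.
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every meta-learner, all environments $\cT,\cU$ and every $b\ge u$,
\[
\mathrm{gen}(\sS_b)\le\frac{234}{\alpha}\left[b\left(\frac{I(\theta;M_{1:n})}{n}+h^2(\cT,\cU)\right)+\frac{\Lambda_bu^2}{b}\right].
\]
\end{theorem}

The bound contains no information term for the adapted policies, and it is finite even when the supports of $\cT$ and $\cU$ differ. Any estimate of $I(\theta;M_{1:n})$ can be inserted, including those for noisy gradient methods \citep{pensia,liu}. The theorem follows from an inequality that holds separately on each task.

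\begin{lemma}\label{lem:point}
Under Assumption~\ref{ass}, fix $f$, $M$ and $b\ge u$. Write $R=R(f,M)$, $R'=R(\sS_bf,M)$, $q=3/\alpha$ and $\eta=70q\Lambda_bu^2/b$. Then
\[
R'\le3qb\qquad\text{and}\qquad R'+\frac{R'^2}{36qb}\le R+\eta .
\]
If $R\le qb$, then also $R'\le R-R^2/(4qb)+\eta$.
\end{lemma}

The randomness of the threshold produces the quadratic term. A task with regret $R\le b$ triggers the stop-loss with probability of order $R/b$, and an amount of order $R$ is then saved. This saving pays for the second moment that arises when one environment is replaced by another.

\subsection{Generalization Bounds for Bandit Tasks}\label{sec:bandit}

When $\alpha=1/2$, each scale $j$ can contribute a constant to $\Lambda_b$. Minimax algorithms for bandits guarantee $\sup_j2^jr_j(M)\le C\sqrt A$ \citep{moss}. We show that the supremum can be replaced by a sum.

\begin{theorem}\label{thm:sum}
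For $A$-armed bandit tasks there are explorers $(e_j)_{j\ge0}$ such that, for every task $M$,
\[
\sum_{j=0}^\infty2^jr_j(M)\le C\sqrt A .
\]
\end{theorem}

Thus no single bandit instance is maximally hard at many scales. Tuning $b$ now gives the product law.

\begin{corollary}\label{cor:prod}
Under Assumption~\ref{ass}, for each $\ve\in(0,1]$ there is a choice $b=b(\ve)$ with the following property. Whenever $I(\theta;M_{1:n})/n+h^2(\cT,\cU)\le\ve$,
\[
\mathrm{gen}(\sS_b)\le\psi(\ve):=
\begin{cases}
C_\alpha\,\kappa m^{-\alpha}\sqrt\ve&\text{if }\alpha<1/2,\\[2pt]
C\kappa\sqrt{\ve\log(e/\ve)/m}&\text{if }\alpha=1/2,\\[2pt]
C\sqrt{A\ve/m}&\text{for $A$-armed bandits, with the explorers of Theorem~\ref{thm:sum}.}
\end{cases}
\]
Here $C_\alpha$ depends only on $\alpha$.
\end{corollary}

For tabular MDPs this reads $\widetilde O(\sqrt{SAH\ve/m})$. The choice of $b$ requires the upper bound $\ve$ but no other knowledge of the environments. The result improves on $\sqrt\ve$ once $u$ is small. It gives no improvement when $m$ is too small for any learning from scratch.

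\subsection{Lower Bounds}\label{sec:lower}

Define
\[
\omega(\ve):=\sup\{R^*_\cU-R^*_\cT:\ D(\cT\|\cU)\le\ve\},\qquad\bar R:=\sup_\cG R^*_\cG,
\]
where the suprema run over environments on the class. Consider a meta-learner that ignores its data and outputs a nearly Bayes-optimal rule for $\cT$. It shows that no bound of the kind in Corollary~\ref{cor:prod} can be smaller than $\omega(\ve)$, whatever modification $\sS$ is used, even one that knows $\cU$.

\begin{theorem}\label{thm:univ}
For every task class and every $\ve\in(0,1]$, we have $\omega(\ve)\ge\bar R\sqrt\ve/6$.
\end{theorem}

The quantity $\bar R$ is the Bayesian form of the minimax regret. The first case of Corollary~\ref{cor:prod} is therefore tight whenever $\bar R\ge cu$. The third is tight for $m\ge A$, since then $\bar R\ge c\sqrt{A/m}$ \citep[Theorem~5.1]{auer}.

For the second case, consider the \emph{quadratic class}. Its tasks have one step and are indexed by $z\in[-1,1]$. An action $a\in[-1,1]$ yields a Bernoulli reward with mean
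\[
\mu_z(a)=\frac12+\frac{2az-a^2}{16}.
\]

\begin{theorem}\label{thm:log}
The quadratic class satisfies Assumption~\ref{ass} with $\alpha=1/2$ and $\kappa=2$. If $\ve\in(0,1]$ and $m\ge C\ve^{-1}\log(e/\ve)$, then for this class
\[
\omega(\ve)\ge c\sqrt{\ve\log(e/\ve)/m}.
\]
\end{theorem}

Two-armed bandits and the quadratic class both have regret of order $m^{-1/2}$ from scratch, yet their sensitivities to shift have different orders. The minimax rate thus determines the price of shift up to a factor $\sqrt{\log(e/\ve)}$, and it does not determine it more precisely.

\section{Suboptimality in the Testing Environment}\label{sec:sub}

We now compare the deployed rule with rules chosen with knowledge of $\cU$. On a fixed environment, a difference of regrets is a difference of returns.

\subsection{Suboptimality under Distribution Mismatch}

\begin{theorem}\label{thm:sub}
Under Assumption~\ref{ass}, let $\ve\in(0,1]$ and $\sS=\sS_{b(\ve)}$.
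\begin{enumerate}
\item[(a)] If $h^2(\cT,\cU)\le\ve$, then $|R^*_\cT-R^*_\cU|\le\psi(\ve)$, and every rule $f$ satisfies
\[
R_\cU(\sS f)-R^*_\cU\le R_\cT(f)-R^*_\cT+2\psi(\ve).
\]
\item[(b)] Let $(f_\theta)_{\theta\in\Theta}$ be a finite family with $\log|\Theta|/n+h^2(\cT,\cU)\le\ve$. Let $\hat\theta$ maximize $J_{M_{1:n}}(\sS f_\theta)$, and put $\hat f=\sS(\sS f_{\hat\theta})$. Then
\[
\max_{\theta\in\Theta}J_\cU(f_\theta)-\E J_\cU(\hat f)\le2\psi(\ve).
\]
\end{enumerate}
\end{theorem}

For bandits, part (a) says that the optimal cumulative Bayesian regret $mR^*_\cT$ is $O(\sqrt{Am})$-Lipschitz in the Hellinger distance between priors. In part (b), the inner modification transfers the comparator from $\cU$ to $\cT$, and the outer one transfers the learned rule back.

\subsection{The Minimax Rate for Bandit Tasks}

For $A$-armed bandit tasks, define
\[
\mathfrak S:=\sup_{|\Theta|\le2^d}\ \inf_{\hat f}\ \sup_{D(\cT\|\cU)\le\ve}\Big\{\max_{\theta\in\Theta}J_\cU(f_\theta)-\E J_\cU(\hat f)\Big\}.
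\]
The first supremum is over families of rules. The infimum is over randomized meta-learners that see the $n$ training tasks in full. Let $\mathfrak S_{\rm proper}$ be the same quantity when the output must belong to the family.

\begin{theorem}\label{thm:minimax}
For all $A\ge2$, $m\ge2A$, integers $1\le d\le n$, and $\ve\in[0,1]$, up to absolute constants,
\[
\mathfrak S\asymp\sqrt{\frac Am\Big(\frac dn+\ve\Big)},\qquad\text{whereas}\qquad\mathfrak S_{\rm proper}\ge c\sqrt{\frac dn+\ve}.
\]
\end{theorem}

Without shift, the number of training tasks needed for suboptimality $\xi\le c\sqrt{A/m}$ is therefore $\Theta(Ad/(m\xi^2))$. In this range, training tasks and adaptation episodes matter only through their product. Empirical risk minimization over the given family needs $\Omega(d/\xi^2)$ tasks in the worst case, for every $m$.

\subsection{The Subtask Setting}

In the broad-to-narrow setting of \citet{liu}, the testing environment is a part of the training environment. Here a Bayes-optimal rule needs no modification, because Lemma~\ref{lem:point} would otherwise improve it.

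\begin{corollary}\label{cor:second}
If $f$ is Bayes-optimal for an environment $\cT$ of $A$-armed bandit tasks, then
\[
\E_{M\sim\cT}\big[R(f,M)^2\big]\le CA/m.
\]
In particular, if $\cT=\sum_\tau p_\tau\cT_\tau$ is a mixture of sub-environments, then $\sum_\tau p_\tau R_{\cT_\tau}(f)^2\le CA/m$.
\end{corollary}

\section{Conclusion}

Adaptation episodes reduce both the cost of overfitting to the training tasks and the cost of environment shift. Once the learned rule is equipped with a randomized stop-loss, the meta-level rate and the within-task rate multiply. We determined the resulting minimax suboptimality for bandits, and showed that the logarithm in the general generalization bound cannot be removed. We have not determined whether this logarithm is needed for tabular MDPs, or for suboptimality in general classes.

\appendix

\section{Related Work}

\paragraph{Generalization Bounds for Meta-RL.}
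The closest work is \citet{liu}, whose setting we adopt; our proofs do not use its theorems. \citet{tamar} give finite-class and stability bounds, and \citet{rimon} give bounds through density estimation. Measured per episode, these bounds do not decrease with the adaptation budget. \citet{mutti} study test-time regret for a known finite set of tasks. \citet{ajay} train policies for several levels of shift and select among them at test time.

\paragraph{Information-Theoretic Bounds.}
We use the mutual information method \citep{xu} in its individual-sample form \citep{bu}. \citet{wu} combine it with a mismatch term. For supervised meta-learning, see \citet{jose}, \citet{chen} and \citet{hellstrom}. Fast-rate inequalities of the kind in the last paper exploit a small training loss. At training regret of order $u$, such inequalities give $\sqrt{u\ve}+\ve$, compared with $u\sqrt\ve$ here.

\paragraph{Misspecified Priors.}
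\citet{simchowitz} bound the per-episode effect of a wrong prior on Thompson sampling by $2m$ times the total variation distance, without any assumption on the number of actions. For a Bayes-optimal rule, twice that distance is an immediate bound. Neither bound decays with $m$, whereas that of Theorem~\ref{thm:sub} does. \citet{suwandi} bounds prediction error under a KL shift of the prior. \citet{liuli} prove cumulative regret $O(\sqrt{m/p})$ for Thompson sampling on a model of prior mass $p$, in a special two-action case. Corollary~\ref{cor:second} gives a second-moment counterpart for Bayes-optimal rules.

\paragraph{Protecting a Baseline.}
With full information, one can nearly match a baseline while keeping worst-case guarantees \citep{evendar,sani}. For bandits, \citet{lattimore} shows that cumulative regret $B$ against a favored arm forces regret of order $Am/B$ elsewhere, and attains this trade-off. Lemma~\ref{lem:point} allows an arbitrary learning rule as the baseline and adds the quadratic saving. Estimating the optimal value from another learner's returns is familiar from regret balancing \citep{balancing}. Random thresholds are classical in competitive analysis \citep{karlin}, and \citet{weiluo} schedule tests randomly across scales. Other borrowed devices are credited where they are used.

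\section{Supporting Lemmas}

\begin{lemma}[\citealp{hoeffding,burkholder}]\label{lem:std}
If $S_s$ is the $s$-th centered partial sum of independent $[0,1]$-valued variables, then $\PP(\max_{s\le N}S_s\ge t)\le e^{-2t^2/N}$ for $t>0$. If $(X_t)$ is a martingale with $X_0=0$, then $\E\max_{t\le N}X_t^2\le4\E X_N^2$ (Doob's inequality) and $\E X_N^4\le C\,\E\big[(\sum_{t\le N}(X_t-X_{t-1})^2)^2\big]$ (Burkholder's inequality).
\end{lemma}

The next change of measure is standard; see \citet{foster} for closely related inequalities.

\begin{lemma}\label{lem:hell}
If $0\le g\le B$ and $\lambda>0$, then $\E_Qg\le\E_P[g+g^2/\lambda]+(B+\lambda)h^2(P,Q)$.
\end{lemma}
\begin{proof}
Let $p,p'$ be densities of $P,Q$ and let $\Delta=\sqrt{p'}-\sqrt p$. Then
\[
g(p'-p)=g\Delta^2+2g\sqrt p\,\Delta\le B\Delta^2+g^2p/\lambda+\lambda\Delta^2.
\]
Integrating proves the claim.
\end{proof}

The following monotonicity argument uses the running minimum of an index, as in \citet{weber}.

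\begin{lemma}\label{lem:mono}
Consider Bernoulli arms with means $\mu_1\ge\dots\ge\mu_A$. After $s$ pulls, give arm $a$ the index $B_a(s)=\hat\mu_{a,s}+\beta(s)$, where $\hat\mu_{a,s}$ is its sample mean, $\beta$ is deterministic, and $B_a(0)=\infty$. For $k$ rounds, pull an arm of largest index, breaking ties by a uniformly random order fixed in advance. Then the number $N_a$ of pulls of arm $a$ satisfies $\E N_a\le k/a$.
\end{lemma}
\begin{proof}
Generate each arm's reward sequence in advance, and compare indices of different arms using the tie-breaking order. Put $\underline B_a(s)=\min_{s'\le s}B_a(s')$.

Suppose that arm $a$ is pulled at count $s$ and that arm $a'\ne a$ is never pulled at count $t$. Each pull of $a$ was preferred to one of $B_{a'}(0),\dots,B_{a'}(t)$, so $\underline B_a(s)$ ranks above $\underline B_{a'}(t)$. The rows of the array $\underline B$ are nonincreasing. Hence $N_a$ is the number of entries of row $a$ among the $k$ largest entries of the array. In particular, $N_a$ cannot decrease when row $a$ is raised or another row is lowered.

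For $a'<a$, exchange the means of arms $a$ and $a'$, coupling the rewards through uniform variables. This raises row $a$ and lowers row $a'$. By symmetry of the policy, the new expectation of $N_a$ is the old expectation of $N_{a'}$. Thus $\E N_a\le\E N_{a'}$ for all $a'\le a$, and summing over these $a'$ gives the claim.
\end{proof}

\section{Proofs for Section~\ref{sec:gen}}

\subsection{Proof of Lemma~\ref{lem:point}}

Write $V=V(M)$ and $\Lambda=\Lambda_b$. Note that $q\ge6$, $u_j\ge2^{-j}$ and $u\ge m^{-1/2}$.

The task resets after each episode. We may therefore generate, independently of each other and of $x$, a complete run of $f$ and a complete run of every explorer. The rule $\sS_bf$ interleaves initial segments of these runs. Let $G_1,\dots,G_m$ be the returns in the run of $f$, and let $\mu_t\le V$ be the conditional mean of $G_t$ given the earlier episodes of that run. Set
\[
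Y=\frac1m\max_{0\le t\le m}\sum_{i\le t}(V-G_i).
\]
The martingale differences $\mu_t-G_t$ have variance at most $1/4$. Doob's inequality gives
\begin{equation}\label{eq:Y}
\E Y\le R+m^{-1/2}\le R+u.
\end{equation}
Similarly, $V-\hat v_j$ is the sum of a nonnegative variable of mean $r_j(M)$ and a variable with second moment at most $4^{-j-1}$. Therefore
\begin{equation}\label{eq:v}
\E(V-\hat v_j)_+\le\tfrac32u_j,\qquad\PP(\hat v_j>V+x)\le4^{-j-1}x^{-2}.
\end{equation}
Given $x$, split the regret of $\sS_bf$ as $F(x)+E(x)$, where $F$ comes from the episodes of $f$ and $E$ from those of the explorers.

\paragraph{Episodes of $f$.}
We claim that
\begin{equation}\label{eq:F}
F(x)\le\min\{R,qx\}.
\end{equation}
This is clear for $x\ge1$, so let $x<1$. Let $\tau$ be the number of episodes of $f$ that are played. Given the explorer runs, the event $\{\tau\ge t\}$ is determined by the first $t-1$ episodes of $f$. Hence
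\[
mF(x)=\E\sum_{t\le\tau}(V-G_t)=\E\sum_{t\le\tau}(V-\mu_t)\le mR.
\]
If $\tau\ge1$, then \eqref{eq:test} held at $t=\tau-1$ in some phase $j\ge j_0$. In all cases, therefore,
\[
\sum_{t\le\tau}(V-G_t)\le1+2mx+m\sum_{j=j_0}^K(V-\hat v_j)_+ .
\]
We have $1/m\le x$. Also $\sum_{j\ge j_0}u_j\le x/(1-4^{-\alpha})\le x/\alpha$, because $1-4^{-\alpha}\ge\alpha$ on $[0,1/2]$ by concavity. By \eqref{eq:v}, $F(x)\le3x+3x/(2\alpha)\le qx$. This proves \eqref{eq:F}.

\paragraph{Episodes of the explorers.}
For $x\ge1$ we have $E(x)=0$. Let $x<1$. The number of episodes of $e_j$ that are played is determined by earlier phases, so it is independent of the run of $e_j$. Each episode has nonnegative expected regret. Thus
\begin{equation}\label{eq:E}
E(x)\le\frac1m\sum_{j=j_0}^K\PP(\text{phase $j$ starts})\,4^jr_j(M)\le\frac1m\sum_{j\le K}4^ju_j\le8u.
\end{equation}
The last step uses $4^{1-\alpha}\ge2$ and $4^K\le4m$.

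A phase $j>j_0$ starts only if $Y+(\hat v_{j-1}-V)_+>2x$. By \eqref{eq:v}, this has probability at most $\PP(Y>x)+4^{-j}x^{-2}$. We now integrate the first bound in \eqref{eq:E} over $x\in[u,b]$. Only indices with $u_j\le x\le b$ occur, and there are three contributions for each $j$.
\begin{itemize}
\item The set of $x$ with $j_0=j$ lies in $[u_j,u_{j-1})$, which has length at most $u_j$.
\item We have $\int_{u_j}^\infty4^{-j}x^{-2}\,dx=4^{-j}/u_j\le u_j$.
\item By \eqref{eq:Y}, $\int_0^\infty\PP(Y>x)\,dx\le R+u$.
\end{itemize}
It follows that $\int_u^bE(x)\,dx\le2\Lambda u^2+8u(R+u)$. The threshold equals $u$ with probability $u/b$. So the mean $\bar E$ of $E(x)$ satisfies
\begin{equation}\label{eq:Ebar}
\bar E\le\min\{8u,\ (8uR+18\Lambda u^2)/b\}.
\end{equation}

\paragraph{Averaging over the threshold.}
Since $\max\{y,u\}=y+(u-y)_+$, inequality \eqref{eq:F} gives
\begin{equation}\label{eq:avg}
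R'\le\frac1b\int_0^b\min\{R,qy\}\,dy+\frac{qu^2}{2b}+\bar E.
\end{equation}
In particular,
\begin{equation}\label{eq:cap}
R'\le\frac{qb}2+\frac{qu^2}{2b}+8u\le3qb.
\end{equation}

Suppose first that $R\le qb$. The first term of \eqref{eq:avg} equals $R-R^2/(2qb)$. Using \eqref{eq:Ebar} and $8uR\le R^2/(4q)+64qu^2$, we obtain
\[
R'\le R-\frac{R^2}{4qb}+\frac{68q\Lambda u^2}{b}.
\]
This gives the last assertion of the lemma. By \eqref{eq:F} and \eqref{eq:E} we also have $R'\le R+8u$, and hence
\[
\frac{R'^2}{36qb}\le\frac{2R^2+128u^2}{36qb}\le\frac{R^2}{4qb}+\frac{u^2}b.
\]
Adding the last two displays proves the second inequality of the lemma in this case.

Suppose next that $R>qb$. By \eqref{eq:cap}, $R'^2/(36qb)\le qb/4$. Combine this with the first bound in \eqref{eq:cap} and with $8u\le qb/4+64u^2/(qb)$ to get
\[
R'+\frac{R'^2}{36qb}\le qb+\Big(\frac q2+\frac{64}q\Big)\frac{u^2}b\le R+\eta.
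\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $P_i$ be the law of $(\theta,M_i)$ and let $Q=P_\theta\otimes\cU$. Apply Lemma~\ref{lem:hell} to $g(\theta,M)=R(\sS_bf_\theta,M)$ with $B=3qb$ and $\lambda=36qb$. By Lemma~\ref{lem:point},
\[
\E R_\cU(\sS_bf_\theta)\le\E R(f_\theta,M_i)+\eta+39qb\,h^2(P_i,Q).
\]
The triangle inequality through $P_\theta\otimes\cT$ gives $h^2(P_i,Q)\le2I(\theta;M_i)+2h^2(\cT,\cU)$. Since the tasks are independent, $\sum_iI(\theta;M_i)\le I(\theta;M_{1:n})$. Averaging over $i$ proves the theorem, because $78q=234/\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:sum}}

Replace each observed reward by a Bernoulli variable with that mean. We may then assume that the arms are Bernoulli. Order them so that the gaps $\Delta_a=\mu_1-\mu_a$ are nondecreasing. For $k=4^j$, put $\delta=\delta_j=\sqrt{A/k}$. Let $e_j$ be the policy of Lemma~\ref{lem:mono} with
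\[
\beta(s)=2\delta\max\{(s\delta^2)^{-2/3},(s\delta^2)^{-1/3}\}.
\]
Since $2^j=\sqrt A/\delta_j$, we must show that $\sum_jr_j(M)/\delta_j\le C$. We separate underestimation from overestimation as in the analysis of MOSS \citep{moss,lattimore}, and show that both parts are summable in $j$.

\paragraph{Deviations of the indices.}
Let $Z_a=\sup_{s\ge1}(\mu_a-B_a(s))_+$. These variables are independent. Fix $v\ge0$ and $i\in\mathbb Z$. If $\mu_a-B_a(s)>v\delta$ and $2^i<s\delta^2\le2^{i+1}$, then
\[
s(\mu_a-\hat\mu_{a,s})\ge\delta^{-1}\big(2\max\{2^{i/3},2^{2i/3}\}+2^iv\big).
\]
Lemma~\ref{lem:std} and a union bound give
\[
\PP(Z_a>v\delta)\le\sum_{i\in\mathbb Z}\exp\big(-4\cdot2^{|i|/3}-2^iv^2\big).
\]
For $v=0$ the sum is at most $e^{-4}\sum_i2^{-|i|}<1/2$. For $v>0$ use $e^{-2^iv^2}\le2^{-i}v^{-2}$. We obtain
\begin{equation}\label{eq:Z}
\PP(Z_a>0)\le1/2,\qquad\PP(Z_a>v\delta)\le Cv^{-2}.
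\end{equation}
Let $Z=\min_a(\Delta_a+Z_a)$. The largest index is always at least $\mu_1-Z$. So if $\Delta_a>2Z$, then
\[
N_a\le T_a:=1+\#\{s\ge1:B_a(s)\ge\mu_a+\Delta_a/2\}.
\]
Together with Lemma~\ref{lem:mono}, this yields
\begin{equation}\label{eq:split}
r_j(M)\le\E\max\{\Delta_a:\Delta_a\le2Z\}+\sum_{a:\Delta_a>0}\Delta_a\min\Big\{\frac1a,\frac{\E T_a}k\Big\}.
\end{equation}

\paragraph{The first term.}
Let $g_1<g_2<\cdots$ be the distinct values obtained by rounding the positive gaps up to powers of two. They do not depend on $j$. The maximum in \eqref{eq:split} is at most $\sum_ig_i\mathbf 1\{Z>g_i/4\}$.

The event $Z>g_i/4$ requires $Z_1>g_i/4$. It also requires $Z_a>0$ for every arm with $0<\Delta_a\le g_i/4$, and there are at least $i-2$ such arms. By independence and \eqref{eq:Z}, its probability is at most $2^{2-i}\min\{1,C\delta^2/g_i^2\}$. The contribution of the first term to $\sum_jr_j(M)/\delta_j$ is therefore at most
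\[
\sum_i2^{2-i}\sum_j\min\Big\{\frac{g_i}{\delta_j},\frac{C\delta_j}{g_i}\Big\}\le C,
\]
because $(\delta_j)$ is a geometric progression of ratio $1/2$.

\paragraph{The second term.}
Fix $a$ with $\Delta_a>0$ and put $v=\Delta_a/\delta$. We have $\beta(s)\le\Delta_a/4$ once $s\delta^2\ge\max\{(8/v)^{3/2},(8/v)^3\}$. Hoeffding's inequality gives
\[
\E T_a\le1+C\delta^{-2}(v^{-3/2}+v^{-3})+\sum_{s\ge1}e^{-s\Delta_a^2/8}\le C\delta^{-2}(v^{-3/2}+v^{-3}).
\]
Here we used $1+8\Delta_a^{-2}\le9\delta^{-2}v^{-2}$ and $v^{-2}\le v^{-3/2}+v^{-3}$. After division by $\delta$, the contribution of arm $a$ to \eqref{eq:split} is at most
\[
\min\Big\{\frac va,\ \frac CA\big(v^{-1/2}+v^{-2}\big)\Big\}.
\]
As $j$ varies, $v$ runs through a geometric progression of ratio $2$. Use the first entry when $v\le(a/A)^{1/3}$ and the second otherwise. The sum over $j$ is then at most $Ca^{-2/3}A^{-1/3}$. The sum of these bounds over $a\le A$ is at most an absolute constant. \qed

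\subsection{Proof of Corollary~\ref{cor:prod}}

If $\alpha<1/2$, then $4^ju_jr_j(M)\le\kappa^24^{(1-2\alpha)j}$ and $mu^2=\kappa^2m^{1-2\alpha}$. Summing the geometric series gives $\Lambda_b\le4/(1-4^{2\alpha-1})$. Take $b=u/\sqrt\ve$ in Theorem~\ref{thm:main}.

If $\alpha=1/2$, each term $4^ju_jr_j(M)$ is at most $\kappa^2=mu^2$. Only indices with $\kappa/b\le2^j\le2\sqrt m$ occur, so $\Lambda_b\le2+\log_2(b/u)$. Put $\ell=\log(e/\ve)$ and $b=u\sqrt{\ell/\ve}$. Since $\ell\le1/\ve$, we have $\Lambda_b\le2\ell$, and the claim follows.

For bandits, let $\kappa=C\sqrt A\ge1$ be the bound in Theorem~\ref{thm:sum}. Assumption~\ref{ass} holds with $\alpha=1/2$. Moreover $\sum_j4^ju_jr_j(M)=\kappa\sum_j2^jr_j(M)\le mu^2$, so $\Lambda_b=1$. Take $b=u/\sqrt\ve$. \qed

\subsection{Proof of Theorem~\ref{thm:univ}}

Fix a task $M_0$ and an environment $\cG$. Let $N=\lceil2/\sqrt\ve\rceil\le3/\sqrt\ve$. For $0\le i\le N$, put $w_i=i^2/(2N^2)$ and $\cT_i=(1-w_i)\delta_{M_0}+w_i\cG$. By data processing and the $\chi^2$ bound,
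\[
D(\cT_{i-1}\|\cT_i)\le\frac{(w_i-w_{i-1})^2}{w_i(1-w_i)}\le\frac4{N^2}\le\ve.
\]
We have $R^*_{\cT_0}=0$ and $R^*_{\cT_N}\ge R^*_\cG/2$. One of the $N$ increments is therefore at least $R^*_\cG\sqrt\ve/6$. Now take the supremum over $\cG$. \qed

\subsection{Proof of Theorem~\ref{thm:log}}

Action $a$ has regret $(a-z)^2/16$ on task $z$. Let $e_j$ play $a=1$ for $2^j$ episodes. Since $\mu_z(1)=7/16+z/8$, this gives an unbiased estimate of $z$ with variance at most $16\cdot2^{-j}$. The explorer then plays this estimate, clipped to $[-1,1]$. Its cumulative regret is at most $2^j/4+2^j$, so $\kappa=2$ is valid.

The action $0$ reveals nothing about $z$, like the uninformative price of \citet{broder}. Let $f_0$ always play $0$. We show that $f_0$ is exactly Bayes-optimal for a family of environments spread over many scales, and then shift all the scales at once.

\paragraph{The gain at one scale.}
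Fix a rule $f$ and $z\in(0,1]$. Let $a_t$ be the actions of $f$, and put $Y_t=\sum_{s\le t}a_s^2$ and $Y=Y_m$. Subscripts on $\E$ and $\PP$ indicate the task. Define
\[
g(z)=\E_z\sum_{t\le m}(2a_tz-a_t^2)+\E_{-z}\sum_{t\le m}(-2a_tz-a_t^2).
\]
This is $16m$ times the total advantage of $f$ over $f_0$ on the tasks $z$ and $-z$.

Let $W^\pm_t$ be the likelihood ratio of task $\pm z$ to task $0$ after $t$ episodes. These are martingales under $\PP_0$, started at $1$. Since $\mu_0(a)\in[7/16,1/2]$ and $|\mu_{\pm z}(a)-\mu_0(a)|=|a|z/8$, we have $|W^\pm_t-W^\pm_{t-1}|\le\frac27|a_t|zW^\pm_{t-1}$.

Let $\Omega$ be the event that, for some $t\le m$, either $z^2Y_t\ge1$ or $\max\{W_t^+,W_t^-\}\ge2$. Let $\nu$ be the first such $t$, with $\nu=m$ outside $\Omega$. Up to time $\nu$, the increments of $W^\pm$ are at most $|a_t|z$ in absolute value. Also $W^\pm_\nu\le3$ and $z^2Y_\nu\le\min\{2,z^2Y\}$. Orthogonality of the increments and Burkholder's inequality give
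\[
\E_0(W_\nu^\pm-1)^2\le z^2\E_0Y,\qquad\E_0(W_\nu^\pm-1)^4\le C\,\E_0\min\{1,z^4Y^2\}.
\]
By Markov's inequality, $\PP_0(\Omega)\le C\,\E_0\min\{1,z^4Y^2\}$. Moreover $\PP_{\pm z}(\Omega)\le3\PP_0(\Omega)$.

Episodes after $\nu$ occur only on $\Omega$, and each contributes at most $z^2$ to either sum in $g(z)$. By Cauchy--Schwarz, the episodes up to $\nu$ contribute at most
\[
2z\,\E_0\Big[(W_\nu^+-W_\nu^-)\sum_{t\le\nu}a_t\Big]\le2z\cdot2z\sqrt{\E_0Y}\cdot\sqrt{m\,\E_0Y}.
\]
We conclude that
\begin{equation}\label{eq:gain}
g(z)\le4z^2\sqrt m\,\E_0Y+Cmz^2\,\E_0\min\{1,z^4Y^2\}.
\end{equation}

\paragraph{Summing over scales.}
Let $L\ge1$ satisfy $4^L\le m$, and put $z_i=(2^i/\sqrt m)^{1/2}$ for $1\le i\le L$. Then $4^{-i}mz_i^2=z_i^{-2}$. The numbers $z_i^2$ form a geometric progression of ratio $2$, so $\sum_i\min\{z_i^{-2},z_i^2Y^2\}\le4Y$. By \eqref{eq:gain}, there is an absolute constant $C_1\ge1$ with
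\[
\sum_{i=1}^L4^{-i}\max\{g(z_i),0\}\le C_1\E_0Y.
\]
Put $c_1=1/(2C_1)$. Let an environment $\cG$ give mass $p_i\le c_14^{-i}$ to each of $z_i$ and $-z_i$, and the remaining mass $p_0\ge1/2$ to $0$. For every rule $f$,
\[
16m\big(R_\cG(f)-R_\cG(f_0)\big)=p_0\E_0Y-\sum_ip_ig(z_i)\ge0.
\]
Hence $R^*_\cG=R_\cG(f_0)=\frac18\sum_ip_iz_i^2$.

\paragraph{The shift.}
Let $\cT$ have masses $p_i=c_14^{-i}/2$, and let $\cU$ have masses $p_i(1+2^{i-L})$. Both are of the form just considered, so
\[
R^*_\cU-R^*_\cT=\frac{c_1L2^{-L}}{16\sqrt m},\qquad
D(\cT\|\cU)\le\chi^2(\cT\|\cU)\le c_1L4^{-L}+2c_1^24^{-L}\le L4^{-L}.
\]
Choose the least $L\ge1$ with $L4^{-L}\le\ve$. Then $L4^{-L}\ge\ve/4$, and so $L\asymp\log(e/\ve)$. The hypothesis on $m$ ensures $4^L\le4L/\ve\le m$. Finally, $L2^{-L}\ge\sqrt{L\ve}/2$, which proves the theorem. \qed

\section{Proofs for Section~\ref{sec:sub}}

\subsection{Proof of Theorem~\ref{thm:sub}}

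Apply Corollary~\ref{cor:prod} to a constant meta-learner, in both directions. For every rule $f$,
\begin{equation}\label{eq:both}
R_\cU(\sS f)\le R_\cT(f)+\psi(\ve),\qquad R_\cT(\sS f)\le R_\cU(f)+\psi(\ve).
\end{equation}
Taking infima gives $|R^*_\cT-R^*_\cU|\le\psi(\ve)$. Together with the first inequality of \eqref{eq:both}, this proves (a).

For (b), let $\theta^*$ minimize $R_\cU(f_\theta)$. Note that $\hat\theta$ minimizes $R_{M_{1:n}}(\sS f_\theta)$ and that $I(\hat\theta;M_{1:n})\le\log|\Theta|$. Apply Corollary~\ref{cor:prod} to the family $(\sS f_\theta)$, and then use \eqref{eq:both}:
\[
\E R_\cU(\hat f)\le\E R_{M_{1:n}}(\sS f_{\hat\theta})+\psi(\ve)\le R_\cT(\sS f_{\theta^*})+\psi(\ve)\le R_\cU(f_{\theta^*})+2\psi(\ve).
\]
This is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

If $d/n+\ve\le1$, the upper bound is Theorem~\ref{thm:sub}(b). Otherwise, play the first $m$ episodes of $e_K$, which have per-episode regret at most $C\sqrt{A/m}$. The lower bounds rest on a pair of nearby environments that require different rules.

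\begin{lemma}\label{lem:pair}
Let $m\ge2A$ and $\ve\in(0,1]$, and put $\rho=\sqrt{A\ve/m}$. There are finitely supported environments $\cT^0,\cT^1$ of unlabeled bandit tasks such that $D(\cT^0\|\cT^1)\le\ve$ and, for every rule $f$,
\[
\big(R_{\cT^0}(f)-R^*_{\cT^0}\big)+\big(R_{\cT^1}(f)-R^*_{\cT^1}\big)\ge c\rho.
\]
\end{lemma}
\begin{proof}
Write the bandit bound of Corollary~\ref{cor:prod} as $\psi(\ve)=C_0\rho$ with $C_0\ge1$. In each of two cases we define tasks $M^1,\dots,M^A$. We let $\cG_w$ give mass $1-w$ to $M^1$ and mass $w/(A-1)$ to each other task.

\emph{Case 1: $\ve\ge(32C_0)^2A/m$.} We use the standard construction of \citet{auer} and \citet{lattimore}. Put $\Delta=8C_0\rho/\ve\le1/4$. Rewards are Bernoulli. In $M^1$, arm $1$ has mean $1/2$ and the others have mean $1/2-\Delta$. For $a\ge2$, task $M^a$ raises the mean of arm $a$ to $1/2+\Delta$. Let $\cT^0=\cG_0$ and $\cT^1=\cG_{\ve/2}$. Then $D(\cT^0\|\cT^1)=-\log(1-\ve/2)\le\ve$. Also $R^*_{\cT^0}=0$, so Theorem~\ref{thm:sub}(a) gives $R^*_{\cT^1}\le C_0\rho$.

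Let $N_a$ be the number of pulls of arm $a$, and put $N=\sum_{a\ge2}\E_{M^1}N_a$. If $N>(A-1)/(200\Delta^2)$, then $R_{\cT^0}(f)=\Delta N/m\ge c\rho$, and we are done.

Otherwise $N/m\le1/4$. The KL divergence from the law of the history under $M^1$ to its law under $M^a$ is at most $22\Delta^2\E_{M^1}N_a$. Pinsker's and Jensen's inequalities give
\[
\frac1{A-1}\sum_{a\ge2}\frac{\E_{M^a}N_1}m\ge1-\frac Nm-\sqrt{\frac{11\Delta^2N}{A-1}}\ge\frac12.
\]
Thus $R_{\cT^1}(f)\ge\ve\Delta/4=2C_0\rho\ge R^*_{\cT^1}+C_0\rho$.

\emph{Case 2: $\ve<(32C_0)^2A/m$.} Rewards are deterministic. In $M^1$, arm $1$ pays $1/2$ and the others pay $0$. For $a\ge2$, task $M^a$ changes the payment of arm $a$ to $1$. Put $w_0=(A-1)/(m+1)$, so that $A/(4m)\le w_0\le1/2$.

Suppose that a deterministic rule tries $k$ distinct arms other than arm $1$ on $M^1$. Its cumulative regret on $M^1$ is at least $k/2$. On $M^a$ it is at least $i-1$ if $a$ is the $i$-th arm tried, and at least $(m+k)/2$ if $a$ is not tried. Therefore
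\[
mR_{\cG_w}(f)\ge(1-w)\frac k2+w\left[\frac{k(k-1)}{2(A-1)}+\Big(1-\frac k{A-1}\Big)\frac{m+k}2\right]=\frac{wm}2+\frac k2\Big(1-\frac w{w_0}\Big).
\]
The final bound extends to randomized rules, with $k$ replaced by its mean. Always playing arm $1$ attains it with $k=0$. It is attained with $k=A-1$ by trying arms $2,\dots,A$ in order, keeping one that pays $1$, and otherwise returning to arm $1$.

Let $s=\frac14\sqrt{w_0\min\{\ve,w_0\}}$, which is at least $c\rho$ in the present case. Take $\cT^0=\cG_{w_0-s}$ and $\cT^1=\cG_{w_0+s}$. Comparing with the two rules above, the two excess regrets sum to at least $(A-1)s/(2mw_0)\ge s/2$. Finally, $w_0+s\le5/8$, so $D(\cT^0\|\cT^1)\le4s^2/(3w_0/8)\le\ve$.
\end{proof}

Let $f^0,f^1$ be Bayes-optimal for $\cT^0,\cT^1$. They exist because there are finitely many histories. Put $\ell_i(f)=R_{\cT^i}(f)-R_{\cT^i}(f^i)\ge0$. When the pair is built for divergence $t$, Lemma~\ref{lem:pair} gives $\ell_0+\ell_1\ge\zeta(t):=c\sqrt{At/m}$.

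\paragraph{The mismatch term.}
For $\ve>0$, use the pair with $t=\ve$ and the family $\{f^0,f^1\}$. Train on $\cT^0$, and test on either $\cT^0$ or $\cT^1$. The output has the same law in both cases, so $\mathfrak S\ge\zeta(\ve)/2$.

\paragraph{The sample term.}
We use Assouad's method with the pair for $t=d/(2n)$. For $\sigma\in\{0,1\}^d$, let $\cT_\sigma$ draw a label $g$ uniformly from $\{1,\dots,d\}$ and then a task from $\cT^{\sigma_g}$. Let $f_\sigma$ run $f^{\sigma_g}$ on label $g$. Take $\cT=\cU=\cT_\sigma$. The suboptimality of an output $\hat f$ against the family $(f_\sigma)$ is $d^{-1}\sum_g\ell_{\sigma_g}(\hat f_g)$, where $\hat f_g$ is its behavior on label $g$.

Let $\sigma$ and $\sigma'$ differ only in that $\sigma_g=0$ and $\sigma'_g=1$. The laws of the two training samples have KL divergence at most $nt/d=1/2$, and hence total variation distance at most $1/2$. It follows that
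\[
\E_\sigma\ell_0(\hat f_g)+\E_{\sigma'}\ell_1(\hat f_g)\ge\zeta(t)/2.
\]
Averaging over $\sigma$ and $g$ gives $\mathfrak S\ge\zeta(d/(2n))/4$. Together with the mismatch term, this proves the lower bound on $\mathfrak S$.

\paragraph{Proper meta-learners.}
Use two deterministic tasks, in which arm $1$ and arm $2$ respectively pay $1$ and all other arms pay $0$. For $t\in(0,1]$, let $\cT^0$ and $\cT^1$ give the first task mass $1/2+\sqrt t/5$ and $1/2-\sqrt t/5$. The $\chi^2$ bound gives $D(\cT^0\|\cT^1)\le t$. Let $f^0$ always play arm $1$ and let $f^1$ always play arm $2$. On the set $\{f^0,f^1\}$ we have $\ell_i\ge0$ and $\ell_0+\ell_1=2\sqrt t/5$. In both reductions above, a proper learner uses one of these two rules on each label. The reductions therefore apply with $\zeta(t)=2\sqrt t/5$, and they give $\mathfrak S_{\rm proper}\ge c\sqrt{d/n+\ve}$. \qed

\subsection{Proof of Corollary~\ref{cor:second}}

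Use the explorers of Theorem~\ref{thm:sum}, for which $q=6$, $\Lambda_b=1$ and $u\le C\sqrt{A/m}$. Take $b=\max\{1,u\}$. The last assertion of Lemma~\ref{lem:point} then applies to every task. Since $f$ is Bayes-optimal,
\[
R_\cT(f)\le R_\cT(\sS_bf)\le R_\cT(f)-\frac{\E_{M\sim\cT}[R(f,M)^2]}{4qb}+\frac{70qu^2}b.
\]
Thus $\E_{M\sim\cT}[R(f,M)^2]\le280q^2u^2\le CA/m$. The statement for mixtures follows from Jensen's inequality. \qed

\end{document}
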